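\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Polynomial Speedup without Smoothness:\\
Multilevel Euler-Maruyama under Mean-Square Scaling Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that approximating the drift of an SDE within $\epsilon$ takes $\epsilon^{-\gamma}$ compute, with $\gamma>2$. Jacot showed that the Multilevel Euler-Maruyama (ML-EM) method then solves the SDE within $\epsilon$ at the same order of compute, provided that the drift and all its estimators share a Lipschitz constant and that the estimators are uniformly accurate. We remove both requirements for SDEs with nondegenerate noise. The drift and its estimators may be arbitrary bounded measurable functions, and the estimators need only be accurate in mean square along the true process, which for diffusion models is the excess denoising loss. The error is still pathwise, no logarithm is lost, and no constant depends on the dimension. Under the original assumptions, we also remove a factor $(LT)^{3}$ from the compute bound. Lower bounds for all adaptive randomized algorithms show that our rates are optimal for every $\gamma>0$, and that for ODEs the dependence on the Lipschitz constant $L$ and the horizon $T$ is optimal too.
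\end{abstract}

\section{Introduction}

A diffusion model \cite{ho,song} produces a sample by solving a Stochastic Differential Equation (SDE) whose drift is estimated by a neural network. Greater accuracy calls for more steps and for a larger network, and these two costs multiply. The Multilevel Euler-Maruyama (ML-EM) method of Jacot \cite{jacot} avoids this product. In the manner of multilevel Monte Carlo \cite{giles,rhee}, it calls small networks often and corrects them with rare calls to large ones.

The guarantee for this method \cite[Theorem 1]{jacot} rests on two properties that training does not provide. The networks must be accurate at every point of space, whereas measured scaling laws \cite{henighan} concern an average loss. They must also share one Lipschitz constant, however large they become. It is suggested in \cite{jacot}, without proof, that mean-square accuracy should suffice under additional assumptions. We prove that it suffices when the noise is nondegenerate and the errors are bounded, and that the Lipschitz assumption can then be dropped as well.

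Two other lines of work are close to ours. The first studies pathwise approximation with rough or inexact drifts. Noise makes SDEs with bounded measurable drift well posed \cite{zvonkin,veret}, and the Euler-Maruyama (EM) method converges for them at essentially order $\frac12$ \cite{dgl}. Inexact drifts are allowed in \cite{morkisz,leling}, and schemes driven by a Poisson clock appear in \cite{zhang}. These methods have a single level, and they do not rely solely on accuracy along the true process. The constants in \cite{dgl,leling} also depend on the dimension. In infinite dimension, uniqueness has been proved for measurable drifts and almost every starting point \cite{dfpr}, and for H\"older drifts \cite{abgs}.

The second line assumes mean-square accuracy but controls only the distribution of the output \cite{chen23}. For diffusion models, polylogarithmically many calls to one accurate network suffice in that sense \cite{chen26}. Such results do not approximate the solution driven by a given noise, which is the problem solved in \cite{jacot} and here.

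\subsection{Compute Scaling with Rough Drifts}

An informal count shows what is at stake. A network of accuracy $\epsilon$ costs $\epsilon^{-\gamma}$. For a smooth drift, EM calls it about $\epsilon^{-1}$ times, and ML-EM saves this factor in the Harder than Monte Carlo (HTMC) regime $\gamma>2$. For a measurable drift, order $\frac12$ means about $\epsilon^{-2}$ calls, for a total of $\epsilon^{-\gamma-2}$. We show that ML-EM still needs only $\epsilon^{-\gamma}$.

The table gives the compute bounds for $\gamma>2$, up to factors depending only on $\gamma$. Here $c$ is the prefactor of the scaling law, and $\Lambda=L+M^{2}/\sigma^{2}$, where $\sigma$ is the noise level and $M$ bounds the non-Lipschitz part of the drift and the excess error of the estimators.

\begin{center}
\small
\begin{tabular}{llll}
 & Drift & Estimators & Compute\\ \hline
\cite[Theorem 1]{jacot} & Lipschitz & Lipschitz, $L_\infty$-accurate & $(L^{3}T^{3}+LT)\big(ce^{L(T+\eta)}/(L\epsilon)\big)^{\gamma}$\\
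Theorem \ref{thm:main} & measurable & measurable, $L_2$-accurate & $\big(cTe^{C\Lambda T}/\epsilon\big)^{\gamma}$\\
Theorem \ref{thm:lip} & Lipschitz & measurable, $L_\infty$-accurate & $\big(c(e^{LT}-1)/(L\epsilon)\big)^{\gamma}$
\end{tabular}
\end{center}

\section{Setup}

We consider the SDE in $\mathbb{R}^{d}$
\[
dx_{t}=f_{t}(x_{t})dt+\sigma_{t}dW_{t},\qquad 0\le t\le T,
\]
where $x_{0}$ is independent of $W$ and $\sigma_{t}$ is deterministic and bounded, with $\sigma_{t}\ge\sigma\ge0$. All functions are Borel, and no continuity in time is assumed. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

\begin{assumption}[Rough Drift]\label{a:drift}
We have $f=a+b$ with $Lip(a_{t})\le L$ and $\|b_{t}\|_{\infty}\le M$ for all $t$. If $M>0$, then $\sigma>0$.
\end{assumption}

The algorithm does not use this decomposition. We set $\Lambda=L+M^{2}/\sigma^{2}$, with $\Lambda=L$ if $M=0$. Fix $c,\gamma>0$. As in \cite{jacot}, the lowest level is $k_{0}=-\lfloor\log_{2}c\rfloor$, and $f^{k_{0}-1}=0$ is free to evaluate.

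\begin{assumption}[Mean-Square Scaling Law]\label{a:scaling}
For each $k\ge k_{0}-1$, the estimator $f^{k}$ can be evaluated at cost at most $(c2^{k})^{\gamma}$, and
\[
\frac{1}{T}\int_{0}^{T}\E|f_{t}(x_{t})-f_{t}^{k}(x_{t})|^{2}dt\le4^{-k},\qquad\sup_{t}\|f_{t}-f_{t}^{k}\|_{\infty}\le2^{-k}+M.
\]
\end{assumption}

The hypotheses of \cite{jacot} imply these with $M=0$. When $M>0$, the uniform errors need not tend to zero. The case $k=k_{0}-1$ says that $f$ is bounded, so the SDE has a unique strong solution. For $M>0$ this is Veretennikov's theorem on bounded Borel drifts \cite{veret}, after a deterministic time change.

\begin{example}[Diffusion model with bounded data]\label{ex:ddpm}
Let the data $X$ have any distribution in the ball of radius $R$ around the origin. If the signal-to-noise ratio is used as time and the state is rescaled, the reverse diffusion becomes \cite{montanari}
\[
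dx_{t}=f_{t}(x_{t})dt+dW_{t},\qquad x_0=0,\qquad f_{t}(z)=\E[X\mid tX+B_{t}=z],
\]
where $B$ is a Brownian motion independent of $X$. The state $x_{t}$ has the law of $tX+B_{t}$, so
\[
\E|f_{t}(x_{t})-f_{t}^{k}(x_{t})|^{2}=\E|X-f_{t}^{k}(tX+B_{t})|^{2}-\E|X-f_{t}(tX+B_{t})|^{2}
\]
is the excess denoising loss of $f^{k}$. Projecting the output of a network onto the ball can only reduce this loss. After this projection, and for $c\ge R$, a scaling law for the time-averaged excess loss gives both assumptions with $L=0$, $M=2R$ and $\sigma=1$. Nothing else is required of the data or of the networks.
\end{example}

\section{Multilevel Euler-Maruyama without Smoothness}

Write $D^{k}=f^{k}-f^{k-1}$ and fix a top level $K\ge k_0$. Sums over $k$ run from $k_0$ to $K$. With step size $\eta>0$, ML-EM \cite{jacot} is
\begin{equation}\label{eq:disc}
y_{t+\eta}=y_{t}+\eta\sum_{k}\frac{B_{t}^{k}}{p_{k}}D_{t}^{k}(y_{t})+\sqrt{\eta}\sigma_{t}Z_{t},\qquad y_{0}=x_{0},
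\end{equation}
with independent $B_{t}^{k}\sim\mathrm{Bernoulli}(p_{k})$ and standard Gaussians $Z_{t}$. We take $p_{k}=\min\{\eta\lambda_{k},1\}$. By ML-EM with $\eta=0$ we mean the Poisson version, which is also mentioned in \cite{jacot}:
\begin{equation}\label{eq:poisson}
y_{t}=x_{0}+\sum_{k}\frac{1}{\lambda_{k}}\int_{0}^{t}D_{s}^{k}(y_{s-})d\Pi_{s}^{k}+\int_{0}^{t}\sigma_{s}dW_{s}.
\end{equation}
The $\Pi^{k}$ are Poisson clocks of rates $\lambda_{k}$, independent of each other and of $(x_{0},W)$. One computes $y_T$ by adding the noise between consecutive rings and evaluating $D^{k}$ whenever clock $k$ rings. As in \cite{jacot}, compute means the total cost of these evaluations.

Given a time scale $h>0$, we use the standard multilevel allocation
\begin{equation}\label{eq:rates}
\lambda_{k}=\frac{S_{K}}{h}2^{(1+\frac{\gamma}{2})(K-k)},\qquad S_{K}=\sum_{k}2^{(\frac{\gamma}{2}-1)(k-K)}\ge1.
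\end{equation}
For $r\ge1$ let
\[
E_{\gamma}(r)=\begin{cases}
r^{2} & \gamma<2\\
r^{2}(1+\log r)^{2} & \gamma=2\\
r^{\gamma} & \gamma>2.
\end{cases}
\]
Constants written $C_{\gamma}$ depend only on $\gamma$. All proofs are in Appendix \ref{sec:proofs}.

\begin{thm}\label{thm:main}
There are universal constants $C_{0},C_{1}$ with the following property. Under Assumptions \ref{a:drift} and \ref{a:scaling}, let $0<\epsilon\le cT$, and if $M>0$ let also $\epsilon^{2}\le\sigma^{3}\sqrt{T}/c$. Choose
\[
h=\frac{T}{1+\lfloor C_{0}\Lambda T\rfloor},\qquad K=\left\lceil\log_{2}\frac{C_{1}Te^{C_{1}\Lambda T}}{\epsilon}\right\rceil.
\]
Then \eqref{eq:poisson} with the rates \eqref{eq:rates} satisfies $\E\sup_{t\le T}|x_{t}-y_{t}|^{2}\le\epsilon^{2}$, and its expected compute is at most
\[
C_{\gamma}(1+\Lambda T)\,E_{\gamma}\left(\frac{cTe^{C_{1}\Lambda T}}{\epsilon}\right).
\]
\end{thm}

\textbf{Distribution shift:} The networks are accurate along $x$, but we evaluate them along $y$. Closeness of the two paths is of no direct use, since the errors are discontinuous functions. Nor can Girsanov's theorem compare the two path laws, since $y$ jumps. The main step of the proof, Lemma \ref{lem:transfer}, compares the marginals instead. It shows that the discounted time $y$ spends in any set is on average at most twice that of $x$, plus a term \emph{quadratic} in the local error of the method. This term has the same order as the squared error that we are trying to bound. We can therefore apply the lemma to the local error itself and absorb the extra term, with no loss in the rate.

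\textbf{Noise in place of Lipschitz continuity:} To pass from local to global error we use Zvonkin's change of variables \cite{zvonkin} and a dyadic freezing argument in the spirit of \cite{davie,le}. We only estimate second derivatives with one direction held fixed, which keeps the dimension out of the constants. The ratio $M^{2}/\sigma^{2}$ then plays the role of $L$.

\textbf{Choice of $\eta=0$:} When $M>0$, Assumption \ref{a:scaling} allows every estimator to be wrong by $M$ at all times of a fixed grid. The evaluation times must therefore be random, as they are in \eqref{eq:poisson}.

\subsection{Sharp Constants for Lipschitz Drifts}

When $M=0$ we can treat every step size and identify the right dependence on $L$ and $T$. Early errors are amplified the most, and \cite{jacot} suggests letting the probabilities decrease in time. It is enough to drop one level after each period of length about $1/L$. For $\eta>0$, let $x^{(\eta)}$ be the EM discretization with the true drift and the same $Z_{t}$ as \eqref{eq:disc}, and let $x^{(0)}=x$. Put
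\[
\Theta=\frac{e^{LT}-1}{L}.
\]

\begin{thm}\label{thm:lip}
Let Assumptions \ref{a:drift} and \ref{a:scaling} hold with $M=0$ and $L>0$. Let $\eta=0$ or $T/\eta\in\mathbb{N}$, and let $0<\epsilon\le c\Theta$. With the time-dependent levels of Section \ref{sec:prooflip}, ML-EM satisfies $\E|x_{T}^{(\eta)}-y_{T}|^{2}\le\epsilon^{2}$ at an expected compute of at most $C_{\gamma}E_{\gamma}(c\Theta/\epsilon)$.
\end{thm}

This removes the factor $L^{3}T^{3}$ of \cite[Theorem 1]{jacot}. It includes ODEs, and it requires no continuity of the estimators.

\subsection{Lower Bound}

Consider any randomized algorithm that knows the parameters, $x_{0}$ and the whole noise path. It may request values $f_{t}^{k}(z)$, with $k\ge k_0$, at adaptively chosen $(k,t,z)$, and it pays $(c2^{k})^{\gamma}$ for each.

\begin{thm}\label{thm:lower}
Fix $c,\gamma,L,T>0$, a noise schedule $\sigma_{t}$, and $0<\epsilon\le\frac{c}{32}\min\{T,1/L\}$. Suppose that an algorithm returns $\hat{x}$ with $\E|\hat{x}-x_{T}|^{2}\le\epsilon^{2}$ whenever $d=1$, Assumptions \ref{a:drift} and \ref{a:scaling} hold with $M=0$, and all the $f_{t}^{k}$ are $L$-Lipschitz. Then its expected compute on some such instance is at least $C_{\gamma}^{-1}E_{\gamma}(cT/\epsilon)$. If $\sigma_{t}\equiv0$, it is at least $C_{\gamma}^{-1}E_{\gamma}(c\Theta/\epsilon)$.
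\end{thm}

\textbf{Optimality:} The dependence on $\epsilon$ in Theorems \ref{thm:main} and \ref{thm:lip} is thus optimal for every $\gamma$. Rough drifts with mean-square accurate estimators have exactly the same rate as Lipschitz drifts with uniformly accurate ones. For ODEs and small $\epsilon$, Theorem \ref{thm:lip} is optimal in $c,L,T$ and $\epsilon$ jointly.

\textbf{The critical case $\gamma=2$:} The bound stated in \cite{jacot} has a single logarithm at $\gamma=2$. Its proof bounds a sum over levels by a logarithm, but the compute involves the square of that sum. Theorem \ref{thm:lower} shows that the square is needed. The instances for its first claim are piecewise constant in time and constant in space, so this also applies to the target $x_{T}^{(\eta)}$ on a fine grid.

\section{Conclusion}

With nondegenerate noise, the speedup of ML-EM needs only bounded estimators whose mean-square errors follow a scaling law, and no algorithm has a better pathwise rate. The main remaining weakness is the factor $e^{C_{1}\Lambda T}$. We have not optimized $C_{1}$, and in Example \ref{ex:ddpm} the exponent is of order $R^{2}T$, which is large for images. This is the same order as $LT$ with the general bound $Lip(f_{t})\le R^{2}$. Finding conditions on the data that remove this factor is a natural next step.

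\appendix

\section{Proofs}\label{sec:proofs}

The rates \eqref{eq:rates} satisfy
\begin{equation}\label{eq:alloc}
\sum_{k}\frac{4^{-k}}{\lambda_{k}}=h4^{-K},\qquad h\sum_{k}\lambda_{k}(c2^{k})^{\gamma}=S_{K}^{2}(c2^{K})^{\gamma}\asymp_{\gamma}E_{\gamma}(c2^{K}).
\end{equation}
The equalities follow by substitution. The last relation means equality up to factors $C_\gamma$, and follows by summing the geometric series $S_K$, since $1\le c2^{k_{0}}<2$. One evaluation of $D^{k}$ costs at most $2(c2^{k})^{\gamma}$. Running the method for a time $h$ therefore costs at most $C_{\gamma}E_{\gamma}(c2^{K})$ in expectation.

\subsection{Smoothing Estimates}\label{sec:smooth}

In Sections \ref{sec:smooth}--\ref{sec:stab} we work in a normalized setting. The horizon is an integer $n$, the noise is $\sigma_{t}=1$, and
\[
Lip(a_{t})\le\kappa,\qquad\|b_{t}\|_{\infty}\le\kappa
\]
for a sufficiently small universal $\kappa\in(0,1)$. We also assume that $a$ and $b$ are \emph{smooth}, by which we mean bounded with bounded derivatives of all orders. The backward Kolmogorov equations below then hold classically. The letter $C$ denotes universal constants, which do not depend on $\kappa$, on $d$, or on these qualitative bounds. Section \ref{sec:proofmain} reduces the general case to this one.

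Let $P_{s,t}$ and $Q_{s,t}$ be the transition operators of the SDEs with drifts $f$ and $a$. For a function $\phi$ with values in a Euclidean space, put
\begin{gather*}
N_{s,t}\phi=(Q_{s,t}|\phi|^{3/2})^{2/3},\qquad G_{s,t}\phi=(P_{s,t}|\phi|^{2})^{1/2},\\
\Rem_{v}\phi(z)=\phi(z+v)-\phi(z)-\nabla\phi(z)v.
\end{gather*}
Note that $N_{s,r}N_{r,t}=N_{s,t}$ and $G_{s,r}G_{r,t}=G_{s,t}$. We write $\partial_{v}\phi=\nabla\phi\,v$.

We use Girsanov's theorem in the following form. If $dz_{r}=(a_{r}(z_{r})+\theta_{r})dr+dW_{r}$ with $\theta$ adapted and $\int|\theta_{r}|^{2}dr\le C$, then $z$ solves the SDE with drift $a$ under a measure with density $\mathcal{Z}$, where $\E\mathcal{Z}^{4}+\E\mathcal{Z}^{-1}\le C$.

\begin{lem}\label{lem:smooth}
Let $\phi$ be smooth, $\tau=t-s>0$ and $\bar{\tau}=\min\{\tau,1\}$. If $\tau\le1$, then
\begin{align}
|\nabla Q_{s,t}\phi|&\le C\tau^{-1/2}N_{s,t}\phi,\label{eq:Q1}\\
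|\nabla\partial_{v}Q_{s,t}\phi|&\le C\tau^{-1}|v|N_{s,t}\phi,\label{eq:Q2}\\
|Q_{s,t}\partial_{v}\phi|&\le C\tau^{-1/2}|v|\,\|\phi\|_{\infty},\label{eq:Q3}\\
|\Rem_{v}Q_{s,t}\phi|&\le C\tau^{-7/8}|v|^{7/4}G_{s,t}\phi+2\|\phi\|_{\infty}\one_{\tau<|v|^{2}}.\label{eq:Q4}
\end{align}
For every $\tau>0$,
\begin{align}
|\nabla P_{s,t}\phi|&\le C\bar{\tau}^{-1/2}G_{s,t}\phi,\label{eq:P1}\\
|\Rem_{v}P_{s,t}\phi|&\le C\bar{\tau}^{-7/8}|v|^{7/4}G_{s,t}\phi+C\|\phi\|_{\infty}\left(\one_{\tau<|v|^{2}}+\bar{\tau}^{-1/2}|v|^{2}\right).\label{eq:P2}
\end{align}
\end{lem}

\begin{proof}
Assume first that $\tau\le1$. Let $z_{r}$ solve the SDE with drift $a$ from $z_{s}=z$, so that $|\partial_{v}z_{r}|\le e^{\kappa}|v|$. The Bismut-Elworthy-Li formula \cite{elworthy} states that
\[
\partial_{v}Q_{s,t}\phi(z)=\frac{1}{\tau}\E\left[\phi(z_{t})\int_{s}^{t}\partial_{v}z_{r}\cdot dW_{r}\right].
\]
The scalar stochastic integral has $L_{3}$ norm at most $C\sqrt{\tau}|v|$. H\"older's inequality gives \eqref{eq:Q1} for each coordinate $\phi_{i}$. The triangle inequality in $\ell^{4/3}$ gives $\sum_{i}(N_{s,t}\phi_{i})^{2}\le(N_{s,t}\phi)^{2}$, and \eqref{eq:Q1} follows.

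Differentiating the backward equation in the direction $v$ shows that, for $s\le m\le t$,
\[
\partial_{v}Q_{s,t}\phi=Q_{s,m}\partial_{v}Q_{m,t}\phi+\int_{s}^{m}Q_{s,r}\left[(\nabla Q_{r,t}\phi)\,\partial_{v}a_{r}\right]dr.
\]
Taking $m=t$ and using \eqref{eq:Q1} proves \eqref{eq:Q3}. Now take $m=(s+t)/2$, differentiate, and apply \eqref{eq:Q1} twice in each term. The result is at most
$C|v|\big(\tau^{-1}+\kappa\tau^{-1/2}\int_{s}^{m}(r-s)^{-1/2}dr\big)N_{s,t}\phi$, which proves \eqref{eq:Q2}.

Next we prove a Harnack inequality by coupling, as in \cite{atw}:
\begin{equation}\label{eq:harnack}
N_{s,t}\phi(z+v)\le CG_{s,t}\phi(z)\qquad\text{if }|v|^{2}\le\tau.
\end{equation}
Let $x$ have drift $f$ and start from $x_{s}=z$. The process $x_{r}+v(t-r)/\tau$ goes from $z+v$ to $x_{t}$. Its drift differs from $a_r$, evaluated at its position, by at most $\kappa+\kappa|v|+|v|/\tau$. Girsanov's theorem and H\"older's inequality give
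\[
Q_{s,t}|\phi|^{3/2}(z+v)=\E\big[\mathcal{Z}|\phi(x_{t})|^{3/2}\big]\le C\big(\E|\phi(x_{t})|^{2}\big)^{3/4},
\]
which is \eqref{eq:harnack}. If $|v|^{2}\le\tau$, Taylor's formula with \eqref{eq:Q2} and \eqref{eq:harnack} bounds $|\Rem_{v}Q_{s,t}\phi|$ by $C\tau^{-1}|v|^{2}G_{s,t}\phi$. If $|v|^{2}>\tau$, then \eqref{eq:Q1} and \eqref{eq:harnack} with zero shift bound it by $2\|\phi\|_{\infty}+C\tau^{-1/2}|v|G_{s,t}\phi$. Both bounds imply \eqref{eq:Q4}.

We pass to $P$ with Duhamel's formula
\begin{equation}\label{eq:duhamel}
P_{s,t}\phi=Q_{s,t}\phi+\int_{s}^{t}Q_{s,r}\left[(\nabla P_{r,t}\phi)\,b_{r}\right]dr.
\end{equation}
Fix $t$ and $\delta>0$. Let $A$ be the supremum of $\sqrt{t-s}\,|\nabla P_{s,t}\phi|/N_{s,t}(|\phi|+\delta)$ over space and over $0<t-s\le1$. It is finite by smoothness. Since $\int_{s}^{t}(r-s)^{-1/2}(t-r)^{-1/2}dr=\pi$, equations \eqref{eq:duhamel} and \eqref{eq:Q1} give $A\le C+C\kappa A$. Thus $A\le C$ for small $\kappa$. Letting $\delta\to0$ and using \eqref{eq:harnack} proves \eqref{eq:P1}.

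Now apply $\Rem_{v}$ to \eqref{eq:duhamel}. By \eqref{eq:Q4} and \eqref{eq:P1}, the integral contributes at most
\[
C|v|^{7/4}G_{s,t}\phi\int_{s}^{t}(r-s)^{-7/8}(t-r)^{-1/2}dr+C\|\phi\|_{\infty}\int_{s}^{\min\{s+|v|^{2},t\}}(t-r)^{-1/2}dr.
\]
These two integrals are at most $C\tau^{-3/8}$ and $2|v|^{2}\tau^{-1/2}$, which proves \eqref{eq:P2}.

For $\tau>1$, apply the bounds on $[s,s+1]$ to the function $P_{s+1,t}\phi$. Then use $G_{s,s+1}P_{s+1,t}\phi\le G_{s,t}\phi$ and $\one_{1<|v|^{2}}\le|v|^{2}$.
\end{proof}

\subsection{Distribution Shift}

Let $(\mathcal{F}_t)$ be the filtration generated by $x_0$, $W$ and the clocks. We call $y$ a \emph{perturbed solution} if $y_{0}=x_{0}$ and
\[
dy_{s}=(f_{s}(y_{s})+\rho_{s})ds+dW_{s}+\sum_{k}J_{s}^{k}(d\Pi_{s}^{k}-\lambda_{k}ds),
\]
where $\rho$ and the $J^{k}$ are bounded and predictable, and
\begin{equation}\label{eq:J}
\sum_{k}\lambda_{k}|J_{s}^{k}|^{7/4}\le\Big(\sum_{k}\lambda_{k}|J_{s}^{k}|^{2}\Big)^{1/2}.
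\end{equation}
Its \emph{local error} $\alpha_s\ge0$ is defined by $\alpha_{s}^{2}=\E\big[|\rho_{s}|^{2}+\sum_{k}\lambda_{k}|J_{s}^{k}|^{2}\big]$.

\begin{lem}\label{lem:transfer}
For every perturbed solution and every Borel $\phi:[0,n]\times\mathbb{R}^{d}\to[0,1]$,
\[
\int_{0}^{n}e^{-2t}\E\phi_{t}(y_{t})dt\le2\int_{0}^{n}e^{-2t}\E\phi_{t}(x_{t})dt+C\int_{0}^{n}e^{-2t}\alpha_{t}^{2}dt.
\]
\end{lem}

\begin{proof}
Fix $t$ and suppose first that $\phi_{t}$ is smooth. Let $H_{s}=P_{s,t}\phi_{t}$ and $m=\sup_{s\le t}\E H_{s}(y_{s})\le1$. By It\^o's formula, for $q\le t$,
\[
\E H_{q}(y_{q})=\E\phi_{t}(x_{t})+\int_{0}^{q}\E\Big[\nabla H_{s}(y_{s})\rho_{s}+\sum_{k}\lambda_{k}\Rem_{J_{s}^{k}}H_{s}(y_{s})\Big]ds.
\]
Since $\phi_{t}^{2}\le\phi_{t}$, we have $\E[G_{s,t}\phi_{t}(y_{s})^{2}]\le m$. Insert \eqref{eq:P1} and \eqref{eq:P2}, and use \eqref{eq:J} and Cauchy-Schwarz on the terms containing $G_{s,t}$. This gives
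\[
m\le\E\phi_{t}(x_{t})+C\sqrt{m}A(t)+CB(t),
\]
where, with $\bar{\tau}=\min\{t-s,1\}$,
\[
A(t)=\int_{0}^{t}\bar{\tau}^{-7/8}\alpha_{s}ds,\qquad B(t)=\int_{0}^{t}\Big[\bar{\tau}^{-1/2}\alpha_{s}^{2}+\sum_{k}\lambda_{k}\Prob(|J_{s}^{k}|^{2}>t-s)\Big]ds.
\]
As $C\sqrt{m}A\le m/2+C^{2}A^{2}/2$, we obtain
\begin{equation}\label{eq:onetime}
\E\phi_{t}(y_{t})\le2\E\phi_{t}(x_{t})+CA(t)^{2}+CB(t).
\end{equation}
The functions $A$ and $B$ do not depend on $\phi$. So \eqref{eq:onetime} extends to Borel $\phi_{t}$, by approximation in $L_{1}$ of the sum of the laws of $x_{t}$ and $y_{t}$.

It remains to integrate against $e^{-2t}$. The function $e^{-t}A(t)$ is the convolution of $e^{-s}\alpha_{s}$ with the integrable kernel $e^{-\tau}\bar{\tau}^{-7/8}$. Young's inequality gives $\int_0^n e^{-2t}A(t)^{2}dt\le C\int_0^n e^{-2s}\alpha_{s}^{2}ds$. The same bound holds for $\int_0^n e^{-2t}B(t)dt$ by Fubini's theorem, because
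\[
\int_{s}^{\infty}e^{-2t}\Prob(|J_{s}^{k}|^{2}>t-s)dt\le e^{-2s}\E|J_{s}^{k}|^{2}.\qedhere
\]
\end{proof}

\subsection{Pathwise Stability}\label{sec:stab}

Fix a unit interval $I=[j,j+1]\subset[0,n]$. For a process $V$ on $I$, define
\[
[V]^{2}=\sup_{t\in I}\E|V_{t}|^{2}+\sup\sum_{i}\E|V_{t_{i+1}}-V_{t_{i}}|^{2},
\]
where the second supremum is over deterministic partitions of $I$.

\begin{lem}\label{lem:zvonkin}
Let $[s,t]\subset I$ have length $\ell>0$, and let $u_{r}=\int_{r}^{t}P_{r,q}b_{q}\,dq$ for $r\in[s,t]$. Then $|\nabla u|\le C\kappa\sqrt{\ell}\le\frac12$ and $|\Rem_{v}u|\le C|v|^{7/4}$. Moreover, for every progressively measurable $V$ that is continuous in $L_{2}$,
\begin{equation}\label{eq:energy}
\E\int_{s}^{t}|\nabla u_{r}(x_{r}+V_{r})-\nabla u_{r}(x_{r})|^{2}dr\le C\kappa^{2}\ell\,[V]^{2}.
\end{equation}
\end{lem}

\begin{proof}
The gradient bound follows from \eqref{eq:P1}. Let $\mathcal{A}=\partial_{r}+\frac{1}{2}\Delta+a_{r}\cdot\nabla$. Then $\mathcal{A}u=-g$, where $g=b+\nabla u\,b$ and $|g|\le2\kappa$. Hence $u_{r}=\int_{r}^{t}Q_{r,q}g_{q}\,dq$. The bound on $\Rem_{v}u$ follows by integrating \eqref{eq:Q4}, since $\one_{\tau<|v|^{2}}\le\tau^{-7/8}|v|^{7/4}$.

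\emph{Step 1: a fixed direction.} Let $[s',s'+\delta]\subset[s,t]$, $|v|=1$ and $|z|\le1$. We claim that, for every value of $x_{s'}$,
\begin{equation}\label{eq:frozen}
\E\left[\int_{s'}^{s'+\delta}|\nabla\partial_{v}u_{r}(x_{r}+z)|^{2}dr\,\Big|\,x_{s'}\right]\le C\kappa^{2}\delta\Big(1+\log\frac{\ell}{\delta}\Big)^{2}.
\end{equation}
Put $t'=\min\{s'+2\delta,t\}$ and $\tilde{u}_{r}=\int_{r}^{t'}Q_{r,q}g_{q}\,dq$ for $r\in[s',t']$. For $r\le s'+\delta$, \eqref{eq:Q2} gives $|\nabla\partial_{v}(u_r-\tilde{u}_r)|\le C\kappa\log(\ell/\delta)$. It therefore suffices to treat $w=\partial_{v}\tilde{u}$.

By \eqref{eq:Q1}, $|w|\le|\nabla\tilde{u}|\le C\kappa\sqrt{\delta}$. Also $\mathcal{A}w=-\partial_{v}g-\nabla\tilde{u}\,\partial_{v}a$, so
\begin{align*}
\mathcal{A}|w|^{2}&=|\nabla w|^{2}-2\partial_{v}(w\cdot g)+2\partial_{v}w\cdot g-2w\cdot(\nabla\tilde{u}\,\partial_{v}a)\\
&\ge\tfrac{1}{2}|\nabla w|^{2}-2\partial_{v}(w\cdot g)-C\kappa^{2}.
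\end{align*}
Apply $Q_{r,q}$ to this inequality at time $q$ and integrate over $q\in[r,t']$. The left side gives $-|w_{r}|^{2}\le0$, since $w_{t'}=0$. By \eqref{eq:Q3}, we get at every point and for every $r\in[s',t']$
\[
\int_{r}^{t'}Q_{r,q}|\nabla w_{q}|^{2}dq\le C\sqrt{\delta}\,\|w\cdot g\|_{\infty}+C\kappa^{2}\delta\le C\kappa^{2}\delta.
\]
Let $F$ be the integral of $|\nabla w|^{2}$ over $[s',t']$ along a path. For the SDE with drift $a$, from any starting point, expanding the square and using the Markov property gives $\E F^{2}\le2(C\kappa^{2}\delta)^{2}$. The drift of $x_{r}+z$ differs from $a_{r}(x_{r}+z)$ by at most $2\kappa$. By Girsanov's theorem and Cauchy-Schwarz, $\E F\le C\kappa^{2}\delta$ along this process too. This proves \eqref{eq:frozen}.

Now let $U,U'$ be $\mathcal{F}_{s'}$-measurable with values in the unit ball. Integrating along the segment between them, and using the Markov property of $x$, we deduce
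\begin{equation}\label{eq:frozen2}
\E\int_{s'}^{s'+\delta}|\nabla u_{r}(x_{r}+U)-\nabla u_{r}(x_{r}+U')|^{2}dr\le C\kappa^{2}\delta\Big(1+\log\frac{\ell}{\delta}\Big)^{2}\E|U-U'|^{2}.
\end{equation}

\emph{Step 2: chaining.} Projecting $V$ onto the unit ball does not increase $[V]$, and it changes $\nabla u_{r}(x_{r}+V_{r})$ by at most $C\kappa\one_{|V_{r}|>1}\le C\kappa|V_{r}|$. So we may assume that $|V|\le1$.

Divide $[s,t]$ into $2^{i}$ equal cells, and let $r_{i}$ be the left endpoint of the cell containing $r$. Put $\Phi_{i}(r)=\nabla u_{r}(x_{r}+V_{r_{i}})$ for $i\ge0$, and $\Phi_{-1}(r)=\nabla u_{r}(x_{r})$. On a cell of generation $i\ge1$, both $V_{r_{i}}$ and $V_{r_{i-1}}$ are constant in $r$ and known at its left endpoint. The interval $[r_{i-1},r_{i}]$ is either a point or the preceding cell. Summing \eqref{eq:frozen2} over the cells therefore gives
\[
\E\int_{s}^{t}|\Phi_{i}-\Phi_{i-1}|^{2}dr\le C\kappa^{2}\ell\,2^{-i}(1+i)^{2}[V]^{2}.
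\]
The same bound holds for $i=0$, by taking $U=V_{s}$ and $U'=0$. The square roots of these bounds are summable in $i$. Finally, $\Phi_{i}\to\nabla u(x+V)$ in $L_{2}(dr\times\Prob)$, because $u$ is smooth and $V$ is continuous in $L_{2}$. The triangle inequality gives \eqref{eq:energy}.
\end{proof}

\begin{lem}\label{lem:stab}
Every perturbed solution satisfies $\E\sup_{t\le n}|y_{t}-x_{t}|^{2}\le C4^{n}\int_{0}^{n}\alpha_{t}^{2}dt$.
\end{lem}

\begin{proof}
Let $V=y-x$. It is the sum of a uniformly Lipschitz process and compensated Poisson integrals with bounded integrands. So it is continuous in $L_{2}$, and $[V]<\infty$ on $I=[j,j+1]$.

Take $[s,t]\subset I$ and $u$ as in Lemma \ref{lem:zvonkin}, and set $U_{r}=V_{r}+u_{r}(y_{r})-u_{r}(x_{r})$. Since $(\partial_{r}+\frac{1}{2}\Delta+f_r\cdot\nabla)u=-b$, the rough part of the drift cancels in It\^o's formula:
\begin{align*}
dU_{r}={}&[a_{r}(y_{r})-a_{r}(x_{r})]dr+[\nabla u_{r}(y_{r})-\nabla u_{r}(x_{r})]dW_{r}\\
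&+\Big[\rho_{r}+\nabla u_{r}(y_{r})\rho_{r}+\sum_{k}\lambda_{k}\Rem_{J_{r}^{k}}u_{r}(y_{r})\Big]dr\\
&+\sum_{k}\big[J_{r}^{k}+u_{r}(y_{r-}+J_{r}^{k})-u_{r}(y_{r-})\big](d\Pi_{r}^{k}-\lambda_{k}dr).
\end{align*}
We bound the first line by $Lip(a_{r})\le\kappa$ and \eqref{eq:energy}, the second by $|\Rem_{v}u|\le C|v|^{7/4}$ and \eqref{eq:J}, and the third by $|\nabla u|\le\frac{1}{2}$. With Doob's inequality and the It\^o isometry, this yields
\begin{equation}\label{eq:local}
\E\sup_{r\in[s,t]}|U_{r}-U_{s}|^{2}\le C\kappa^{2}(t-s)[V]^{2}+C\int_{s}^{t}\alpha_{r}^{2}dr.
\end{equation}
We have $U_{t}=V_{t}$ and $|U_{s}-V_{s}|\le C\kappa\sqrt{t-s}\,|V_{s}|$. Hence $\E|V_{t}-V_{s}|^{2}$ obeys the bound in \eqref{eq:local} as well. This holds for every $[s,t]\subset I$, and summing over partitions gives
\[
[V]^{2}\le2\E|V_{j}|^{2}+C\kappa^{2}[V]^{2}+C\int_{I}\alpha_{r}^{2}dr.
\]
For small $\kappa$, it follows that $\E|V_{j+1}|^{2}\le[V]^{2}\le4\E|V_{j}|^{2}+C\int_{I}\alpha_{r}^{2}dr$. Since $V_{0}=0$, induction gives $\E|V_{j}|^{2}\le C4^{j}\int_{0}^{n}\alpha_{r}^{2}dr$.

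Finally, use \eqref{eq:local} with $[s,t]=I$. As $\frac{1}{2}|V|\le|U|\le\frac{3}{2}|V|$, we get $\E\sup_{I}|V|^{2}\le C\E|V_{j}|^{2}+C\int_{I}\alpha_{r}^{2}dr$. Summing over $j$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

Set $C_{0}=\kappa^{-2}$ and $n=T/h\le1+C_{0}\Lambda T$. The constant $C_{1}\ge2$ is chosen last. Since $\epsilon\le cT$, we have $K\ge k_{0}$. By \eqref{eq:alloc}, the expected compute is at most $C_{\gamma}nE_{\gamma}(c2^{K})$, which gives the stated bound. It remains to bound the error.

If $M=0$, then $y_{t}-x_{t}$ is the sum of $\int_{0}^{t}(f_{s}(y_{s})-f_{s}(x_{s}))ds$, a bias of size at most $T2^{-K}$, and a martingale. The martingale has second moment at most $9T\sum_{k}4^{-k}/\lambda_{k}\le9T^{2}4^{-K}$. The inequalities of Gr\"onwall and Doob bound the $L_{2}$ norm of $\sup_t|y_t-x_t|$ by $7Te^{LT}2^{-K}$, which suffices. From now on let $M>0$.

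\emph{Step 1: normalization.} Measure time in units of $h$ and space in units of $\sigma\sqrt{h}$. Drifts are multiplied by $\sqrt{h}/\sigma$, and the Lipschitz constant and the rates by $h$. The method keeps the form \eqref{eq:poisson}, and we keep the same symbols. The horizon is now $n$ and $\sigma_{t}\ge1$. Since $\Lambda h\le\kappa^{2}$, we have $Lip(a_{t})\le\kappa$ and $|b|\le\kappa$. With $\beta_{k}=2^{-k}\sqrt{h}/\sigma$,
\begin{equation}\label{eq:scaled}
|f-f^{K}|\le\beta_{K}+\kappa,\qquad|D^{k}|\le3\beta_{k}+2\kappa,\qquad\sum_{k}\frac{\beta_{k}^{2}}{\lambda_{k}}=\beta_{K}^{2},\qquad\lambda_{k}\ge2^{K-k}.
\end{equation}
Define
\[
\psi=|f-f^{K}|^{2}+\sum_{k}\frac{|D^{k}|^{2}}{\lambda_{k}}.
\]
By \eqref{eq:scaled} and the mean-square part of Assumption \ref{a:scaling},
\begin{equation}\label{eq:psi}
\psi\le20\beta_{K}^{2}+18\kappa^{2},\qquad\int_{0}^{n}\E\psi_{t}(x_{t})dt\le n\Big(\beta_K^2+\sum_k\frac{9\beta_k^2}{\lambda_k}\Big)=10n\beta_{K}^{2}.
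\end{equation}

We check that the jumps $J_{s}^{k}=D_{s}^{k}(y_{s-})/\lambda_{k}$ satisfy \eqref{eq:J}. By Cauchy-Schwarz, it suffices that $\sum_{k}|D^{k}|^{3/2}\lambda_{k}^{-1/2}\le1$. In the original units $2^{-K}\le\epsilon/(C_{1}T)$, $2^{-k_{0}}\le c$ and $h\le T$, so
\[
\beta_{K}^{2}\beta_{k_{0}}\le\frac{c\epsilon^{2}}{C_{1}^{2}\sigma^{3}\sqrt{T}}\le C_{1}^{-2}.
\]
Hence, for small $\kappa$ and large $C_{1}$,
\[
\sum_{k}|D^{k}|^{3/2}\lambda_{k}^{-1/2}\le C\Big(\sum_{k}\frac{\beta_{k}^{2}}{\lambda_{k}}\Big)^{1/2}\Big(\sum_{k}\beta_{k}\Big)^{1/2}+C\kappa^{3/2}\le\frac{C}{C_{1}}+C\kappa^{3/2}\le1.
\]
In the next two steps we assume that $\sigma_{t}=1$.

\emph{Step 2: removing smoothness.} We claim that the conclusions of Lemmas \ref{lem:transfer} and \ref{lem:stab} hold for $x$ and $y$, with $\alpha_{t}^{2}=\E\psi_{t}(y_{t})$.

Extend the bounded functions $a$ and $b$ by zero outside $[0,n]$ and mollify them in time and space. This preserves both bounds by $\kappa$. It gives smooth drifts $f^{(m)}$ that converge to $f$ boundedly and almost everywhere. Let $x^{(m)}$ be the corresponding solutions, with the same $x_0$ and $W$.

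For $t>0$, $x_{t}$ has a Lebesgue density by Girsanov's theorem. So does $y_{t}$: given the clocks, it is its value at the last ring (or at time $0$) plus an independent Gaussian, which is almost surely nondegenerate. Therefore
\[
\int_{0}^{n}\E\left[|f_t-f_t^{(m)}|^{2}(x_{t})+|f_t-f_t^{(m)}|^{2}(y_{t})\right]dt\to0.
\]
The process $x$ is a perturbed solution for $f^{(m)}$ without jumps, so Lemma \ref{lem:stab} gives $\E\sup_{t}|x_{t}-x_{t}^{(m)}|^{2}\to0$. By Girsanov's theorem and Pinsker's inequality, the law of $x^{(m)}$ also tends to that of $x$ in total variation. The process $y$ is a perturbed solution for $f^{(m)}$ with $\rho_{s}=(f_{s}^{K}-f_{s}^{(m)})(y_{s-})$. Its squared local error tends to $\E\psi_{t}(y_{t})$ in $L_{1}(dt)$. Applying both lemmas to $x^{(m)}$ and $y$, and letting $m\to\infty$, proves the claim.

\emph{Step 3: the local error bounds itself.} For $z\in\{x,y\}$ let $\mathcal{I}(z)=\int_{0}^{n}e^{-2t}\E\psi_{t}(z_{t})dt<\infty$. By the first part of \eqref{eq:psi}, the function
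\[
\phi=\frac{(\psi-20\beta_{K}^{2})_{+}}{18\kappa^{2}}
\]
takes values in $[0,1]$. It satisfies $18\kappa^2\phi\le\psi\le20\beta_K^2+18\kappa^2\phi$, so Lemma \ref{lem:transfer} gives
\[
\mathcal{I}(y)\le10\beta_{K}^{2}+2\mathcal{I}(x)+C\kappa^{2}\mathcal{I}(y).
\]
For small $\kappa$ this implies $\mathcal{I}(y)\le20\beta_{K}^{2}+4\mathcal{I}(x)$. Lemma \ref{lem:stab} then yields
\begin{equation}\label{eq:final}
\E\sup_{t\le n}|y_{t}-x_{t}|^{2}\le C(4e^{2})^{n}\Big(\beta_{K}^{2}+\int_{0}^{n}\E\psi_{t}(x_{t})dt\Big).
\end{equation}
The proof of \eqref{eq:final} did not use the mean-square part of Assumption \ref{a:scaling}.

\emph{Step 4: general noise and conclusion.} For $\sigma_{t}\ge1$, the noise $\int_{0}^{t}\sigma_{s}dW_{s}$ has the same law as the process $W'_{t}+\xi_{t}$, where $\xi_{t}=\int_{0}^{t}(\sigma_{s}^{2}-1)^{1/2}dW''_{s}$ and $W',W''$ are independent Brownian motions. Both $x$ and $y$ are adapted functions of $x_{0}$, the noise and the clocks, so we may build the noise in this way.

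Given $\xi$, the processes $x-\xi$ and $y-\xi$ are the solution and its ML-EM approximation with unit noise, for the translated functions $f_{t}(\cdot+\xi_{t})$ and $f_{t}^{k}(\cdot+\xi_{t})$. Translation preserves all uniform and Lipschitz bounds. So \eqref{eq:final} holds conditionally on $\xi$, and hence unconditionally.

By \eqref{eq:psi}, the right side of \eqref{eq:final} is at most $e^{Cn}\beta_{K}^{2}$. Returning to the original units multiplies this by $\sigma^{2}h$, and gives
\[
\E\sup_{t\le T}|y_{t}-x_{t}|^{2}\le e^{C(1+C_{0}\Lambda T)}T^{2}4^{-K}\le\epsilon^{2}
\]
for a large enough universal $C_{1}$.\qed

\subsection{Proof of Theorem \ref{thm:lip}}\label{sec:prooflip}

Let $h$ be $\min\{T,1/L\}$, rounded up to a multiple of $\eta$ if $\eta>0$. Then $h\le T$ and $L(h-\eta)\le1$, and $Lh\ge1$ unless $h=T$. Let $K=\lceil\log_{2}(42\Theta/\epsilon)\rceil$. For $j\ge0$, on the block $[jh,(j+1)h)\cap[0,T)$, run ML-EM with top level $K-j$ and the corresponding rates \eqref{eq:rates}. If $K-j<k_{0}$, use the zero drift.

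Let $V=y-x^{(\eta)}$. Within block $j$, the increment of $V$ is the integral (for $\eta>0$, the Riemann sum) of $f(y)-f(x^{(\eta)})$, plus a bias and a martingale. The bias is at most $h2^{j-K}$. By \eqref{eq:alloc}, the martingale has second moment at most $9h\sum_{k\le K-j}4^{-k}/\lambda_{k}\le9h^{2}4^{j-K}$. For $\eta>0$ this uses $1/p_{k}-1\le1/(\eta\lambda_{k})$. The two terms together thus have $L_{2}$ norm at most $4h2^{j-K}$ throughout the block.

If the block has length $h_{j}$, Gr\"onwall's inequality for the $L_{2}$ norm, in its discrete form when $\eta>0$, gives
\[
\|V_{jh+h_{j}}\|_{2}\le e^{Lh_{j}}\|V_{jh}\|_{2}+4h\,e^{L(h_{j}-\eta)}2^{j-K}.
\]
Also $\Theta=\int_{0}^{T}e^{L(T-t)}dt\ge he^{L(T-h)}\ge he^{L(T-\eta)-1}$. Unrolling the recursion,
\[
\|V_{T}\|_{2}\le4he^{L(T-\eta)}2^{-K}\sum_{j\ge0}(2/e)^{j}\le\frac{4e}{1-2/e}\Theta2^{-K}\le42\,\Theta2^{-K}\le\epsilon.
\]
The expected compute is at most $C_{\gamma}\sum_{j=0}^{K-k_{0}}E_{\gamma}(c2^{K-j})$. Since $E_{\gamma}(2r)\ge4E_{\gamma}(r)$ and $c2^K\le84c\Theta/\epsilon$, this is at most $C_{\gamma}E_{\gamma}(c\Theta/\epsilon)$.\qed

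\subsection{Proof of Theorem \ref{thm:lower}}

We use the classical reduction of integration to testing the bias of random signs; see \cite{creutzig} for earlier lower bounds with level-dependent costs. The biases are chosen so that all levels up to $K$ give the same order of information per unit of compute.

Let $K$ be the largest integer with $2^{K}\le T/(16\epsilon)$. Since $\epsilon\le cT/32$, we have $K\ge k_{0}$. Divide $[0,T]$ into $m$ equal cells. For $k_{0}\le j\le K$, let $\zeta_{j}(t)\in\{-1,1\}$ be constant on each cell, and set
\[
x_{0}=0,\qquad f_{t}(z)=\sum_{j=k_{0}}^{K}2^{-j}\zeta_{j}(t),\qquad f_{t}^{k}(z)=\sum_{j=k_{0}}^{\min\{k,K\}}2^{-j}\zeta_{j}(t).
\]
These functions do not depend on $z$, and $|f-f^{k}|\le2^{-k}$ for all $k\ge k_{0}-1$. So every choice of signs is an admissible instance.

Under the priors $\Prob_{+}$ and $\Prob_{-}$, let all signs be independent, those of level $j$ having mean $\pm\theta_{j}$, where
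\[
\theta_{j}=\frac{2^{\gamma(j-K)/2}}{2S_{K}}\le\frac{1}{2}.
\]
Then $\int_{0}^{T}f_{t}dt$ has mean $\pm T2^{-K}/2$, and $T2^{-K}/2\ge8\epsilon$. For large $m$, it follows that $\pm\int_{0}^{T}f_{t}dt\ge4\epsilon$ with $\Prob_{\pm}$-probability at least $15/16$. By Markov's inequality, $|\hat{x}-x_{T}|<4\epsilon$ with probability at least $15/16$. So the sign of $\hat{x}-\int_{0}^{T}\sigma_{t}dW_{t}$ identifies either prior with probability at least $7/8$.

Give the algorithm more information: a query at level $k$ reveals all signs of levels $j\le\min\{k,K\}$ in the queried cell. Its transcript consists of these signs, the noise and its own randomness. The two laws of the transcript are at total variation distance at least $3/4$. By Pinsker's inequality, their Kullback-Leibler divergence is at least $1$.

A newly revealed sign of level $j$ contributes $\theta_{j}\log\frac{1+\theta_{j}}{1-\theta_{j}}\le4\theta_{j}^{2}$ to this divergence, and a sign seen before contributes nothing. A query at level $k$ therefore contributes at most
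\[
4\sum_{j\le\min\{k,K\}}\theta_{j}^{2}\le\frac{(c2^{k})^{\gamma}}{(1-2^{-\gamma})S_{K}^{2}(c2^{K})^{\gamma}}.
\]
Apply the chain rule for the divergence to the first $i$ queries and let $i\to\infty$. This gives
\[
\E_{+}[\text{compute}]\ge(1-2^{-\gamma})S_{K}^{2}(c2^{K})^{\gamma}.
\]
Some instance has at least this expected compute. Since $2^{K}>T/(32\epsilon)$, the first claim follows from \eqref{eq:alloc}.

Now let $\sigma_{t}\equiv0$. Put $h=\min\{T,1/L\}$ and $\epsilon'=\epsilon e^{-L(T-h)}\le ch/32$. On $[0,h]$, use the construction above with $(h,\epsilon')$ in place of $(T,\epsilon)$. For $t>h$, let $f_{t}(z)$ and all $f_{t}^{k}(z)$ with $k\ge k_{0}$ equal $Lz$ clipped to $[-2^{-k_{0}},2^{-k_{0}}]$. These instances are admissible, and queries at times $t>h$ reveal nothing.

Since $4L\epsilon\le c/8<2^{-k_{0}}$, the flow from time $h$ to time $T$ maps $\pm4\epsilon'$ to $\pm4\epsilon$. The flow is increasing, so $\pm x_{h}\ge4\epsilon'$ implies $\pm x_{T}\ge4\epsilon$. The same test therefore applies and gives the lower bound $C_{\gamma}^{-1}E_{\gamma}(ch/\epsilon')$. Finally, $he^{L(T-h)}\ge\Theta/e$ both when $h=T$ and when $h=1/L$. Hence $ch/\epsilon'\ge c\Theta/(e\epsilon)$, which proves the second claim.\qed

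\end{document}
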